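# Continuity of solution maps of monotone vector quasiequilibrium problems with one feedback variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weak vector quasiequilibrium problems in $\mathbb R^n$ whose $m$ criteria are continuous monotone bifunctions, convex in the second variable. The constraint set is the section of a compact convex set at a scalar level $g(x)+c$, where $g$ is any continuous function of the state. For all linear perturbations of the criteria outside a set of $\sigma$-finite $(mn-\frac12)$-dimensional Hausdorff measure, which does not depend on $g$, the solution map is continuous at all but countably many $c$. No uniqueness, strict monotonicity or smoothness is assumed. If the criteria are paramonotone and the level does not depend on the state, continuity holds at every interior level, and here the dimension $mn-\frac12$ is optimal for $n\ge2$. The first result fails for two feedback variables, and also for pseudomonotone criteria. The proofs rest on an extension of the Ewald–Larman–Rogers and Larman–Rogers theorems from convex bodies to finite families of monotone operators.

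**Keywords** Vector quasiequilibrium problems · Solution maps · Lower semicontinuity · Monotone operators · Cap coverings · Hausdorff measure

**Mathematics Subject Classification** 90C31 · 49J40 · 47H05 · 52A20

## 1 Introduction

Let $\alpha<\beta$, and let $D\subseteq\mathbb R^n\times[\alpha,\beta]$ be a compact convex set whose sections $K(s)=\{x\mid(x,s)\in D\}$, $s\in[\alpha,\beta]$, are nonempty. Let $A$ be their union and $M$ a metric space. Let $f:A\times A\times M\to\mathbb R^m$ and $g:A\times M\to\mathbb R$ be continuous, with $f(x,x,\mu)=0$ and each $f_i(x,\cdot,\mu)$ convex. Let $J$ be an open interval such that $g+c$ takes values in $(\alpha,\beta)$ for $c\in J$. A *tilt* is a matrix $\lambda\in\mathbb R^{n\times m}$ with columns $\lambda_i$, and we put
$$f^\lambda_i(x,y,\mu)=f_i(x,y,\mu)+\langle\lambda_i,y-x\rangle .$$
We consider the following problem, with solution set $S(\lambda,c,\mu)$.

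(QEP) Find $\bar x\in K(g(\bar x,\mu)+c)$ such that, for all $y\in K(g(\bar x,\mu)+c)$,
$$f^\lambda(\bar x,y,\mu)\notin-\operatorname{int}\mathbb R^m_+ .$$

Examples are problems with a state-dependent budget, and multicriteria traffic networks whose demands react to a congestion index.

Anh and Khanh [1] gave conditions for continuity of solution maps in a more general setting. Upper semicontinuity needs little, and the difficulty lies in lower semicontinuity. Their Theorem 3.1 requires a strict solution, which cannot exist when $f(x,x,\mu)=0$. The hypotheses of their Theorems 4.1 and 4.2 force the solution to be unique, whereas problems with several criteria usually have a continuum of solutions. For constraints that do not depend on the state, lower semicontinuity has been obtained by scalarization under strict monotonicity [4, 5], and Hölder estimates under strong pseudomonotonicity [2]. Path costs in a network are generally not strictly monotone.

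Without such hypotheses discontinuities do occur, and one wants to know how rare they are. By Fort's theorem [9] they form a set of first category, but that set can have positive measure (Examples 4.1 and 4.2). It is known to be null for semialgebraic data [6]. It is also null for one monotone criterion with fixed constraints, because monotone operators are almost everywhere single-valued [18].

We answer the question for (QEP) with any number of monotone criteria. There is a set of tilts of Hausdorff codimension at least $\frac12$ outside which, for every continuous $g$, only countably many $c$ are points of discontinuity (Theorem 4.1). For paramonotone criteria without feedback there are none (Theorem 4.2). Both statements require a single exceptional set for uncountably many weights and constraint sets, so they do not follow from almost everywhere uniqueness.

The closest earlier results belong to convex geometry. Ewald, Larman and Rogers [8] showed that few directions are parallel to segments in the boundary of a convex body. Zalgaller [19] extended this to shadow boundaries, and Larman and Rogers [11] treated segments parallel to a given hyperplane. Refinements are given in [13]. These proofs cover a convex surface by caps. A monotone operator has no potential, and its skew part, which is absent in the convex case, is the main new obstacle.

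Section 2 proves a substitute for the cap covering. In Sect. 3 we combine it with a semialgebraic estimate in the spirit of Yomdin [17] to bound the exceptional tilts. Section 4 contains the continuity theorems and examples on their hypotheses. Section 5 treats variable ordering cones and traffic networks.

A set-valued map is *continuous* at a point if it is upper and lower semicontinuous (usc and lsc) there. A bifunction $h:A\times A\to\mathbb R$ is *monotone* if $h(x,x')+h(x',x)\le0$ for all $x,x'$. We call it *paramonotone* if, in addition, equality implies that $h(x,\cdot)-h(x',\cdot)$ is constant. This holds for $h(x,y)=\varphi(y)-\varphi(x)$, and for $h(x,y)=\langle T(x),y-x\rangle$ with $T$ paramonotone in the sense of [10].

We write $B$ for the closed Euclidean unit ball, $\mathcal H^a$ for Hausdorff measure and $\|\cdot\|^*$ for a dual norm. For $p=(z,t)\in\mathbb R^a\times\mathbb R^a$ let
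$$q(p)=\langle z,t\rangle,\qquad \Pi p=z+t .$$
Here $\Pi$ is Minty's map [12]. An operator is monotone if $q(p-p')\ge0$ for all $p,p'$ in its graph.

## 2 A covering theorem for monotone operators

Fix $R\ge2$ and monotone operators $T_1,\dots,T_m$ on $\mathbb R^d$ with $\emptyset\ne T_i(z)\subseteq RB$ for all $z$. Let $\Xi=[1/R,R]^m$, $0<\varepsilon\le1$ and $\delta=\sqrt\varepsilon$. In Sects. 2 and 3, the positive constants $c,C$ and those implicit in $\lesssim$ and $\approx$ depend only on $d,m,R$.

Let $N(Q)$ be the least number of balls of radius $\delta$ covering $Q$. Bounded linear maps, and addition of $C\delta B$, increase $N$ by at most a constant factor. Also $N(Q+Q')\lesssim N(Q)N(Q')$.

**Lemma 2.1** *Let $Q$ be compact, convex and symmetric about $0$.*

(a) *If $L$ is linear and $\|L\|\lesssim1$, then $N(Q)\approx N(LQ)\,N(Q\cap L^{-1}(\delta B))$.*

(b) *If $Q\subseteq\mathbb R^a\times\mathbb R^a$ and $|q|\le\varepsilon$ on $Q$, then $N(Q)\lesssim N(\Pi Q)$.*

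*Proof* Put $F=Q\cap L^{-1}(\delta B)$. The part of $Q$ mapped into a given $\delta$-ball lies in a translate of $2F$. This gives one inequality in (a). For the other, choose $\gtrsim N(LQ)$ points $p_j\in\frac12Q$ whose images are $2\delta$-separated. The sets $p_j+\frac12F$ lie in $Q$ and have mutual distances $\gtrsim\delta$. Part (b) follows from (a), since $|p|^2=|\Pi p|^2-2q(p)$. □

For $\xi\in\Xi$ put $U_\xi=\sum_i\xi_iT_i+\varepsilon\,\mathrm{Id}$. We use its enlargement in the sense of [3],
$$U_\xi^\varepsilon(z)=\{u\mid\langle t'-u,z'-z\rangle\ge-\varepsilon\ \text{ for all }(z',t')\in\operatorname{graph}U_\xi\}.$$
This set is compact and convex, and it contains $U_\xi(z)+\varepsilon B$. Testing with $|z'-z|=1$ shows that it lies in $CB$ when $|z|\le R$. Hence
$$\|h\|_{z,\xi}=\varepsilon^{-1}\max\{\langle u-u',h\rangle\mid u,u'\in U^\varepsilon_\xi(z)\}$$
is a norm, and $|h|\le\|h\|_{z,\xi}\lesssim|h|/\varepsilon$ for $|z|\le R$. Its unit ball will replace the Macbeath regions used in [8].

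**Lemma 2.2** (a) *If $t^\pm\in U_\xi(z\pm h)$, then $\|h\|_{z,\xi}\le2+\langle t^+-t^-,h\rangle/\varepsilon$.*

(b) *If $\|h\|_{z,\xi}<1$ and $t^\pm\in U_\xi(z\pm h/2)$, then $\langle t^+-t^-,h\rangle\le6\varepsilon$.*

*Proof* (a) For $u,u'\in U_\xi^\varepsilon(z)$, add the inequalities $\langle u,h\rangle\le\varepsilon+\langle t^+,h\rangle$ and $-\langle u',h\rangle\le\varepsilon-\langle t^-,h\rangle$.

(b) Translate the graph so that $z=0$ and $0\in U_\xi(0)$. Then $q\ge0$ on the graph, and $U^\varepsilon_\xi(0)$ is the polar of
$$X=\{z'/(\varepsilon+q(z',t'))\mid(z',t')\in\operatorname{graph}U_\xi\}.$$
This polar is bounded and contains $0$, and its support function is less than $\varepsilon$ at $\pm h$. By the bipolar theorem, $\pm h/\varepsilon\in\operatorname{conv}X$.

In these two convex combinations, multiply each weight by the corresponding factor $\varepsilon/(\varepsilon+q)$, and give the remaining mass to $(0,0)$. We obtain finitely supported random points $p^\pm$ of the graph with
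$$\mathbb E\,p^\pm=(\pm h,u^\pm),\qquad \mathbb E\,q(p^\pm)\le\varepsilon$$
for some $u^\pm$. Take them independent. From $\mathbb E\,q(p^+-p^-)\ge0$ we get $\langle u^+-u^-,h\rangle\ge-2\varepsilon$. From $\mathbb E\,q((\pm h/2,t^\pm)-p^\pm)\ge0$ we get $\pm\langle t^\pm,h\rangle\le2\varepsilon\mp\langle u^\pm,h\rangle$. Adding the last two inequalities proves (b). □

**Lemma 2.3** *For $z\in RB$ there are an inner product norm $\|\cdot\|_z$, vectors $t_i\in T_i(z)$ and skew matrices $W_i$ such that $\|\cdot\|_z\approx\|\cdot\|_{z,\xi}$ for all $\xi\in\Xi$, and*
$$\|t-t_i-W_ih\|_z^*\lesssim\varepsilon\quad\text{whenever }\|h\|_z\le1,\ t\in T_i(z+h).\tag{1}$$

*Proof* The pairings in Lemma 2.2 are sums of nonnegative terms, one for each summand of $U_\xi$. Therefore the norms $\|\cdot\|_{z,\xi}$, $\xi\in\Xi$, are uniformly equivalent. By John's theorem and Lemma 2.2(b), there is an equivalent inner product norm with an orthonormal basis $h_1,\dots,h_d$ such that $\langle t^+-t^-,h_j\rangle\le C\varepsilon$ for all $t^\pm\in T_i(z\pm h_j)$.

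Fix $i$ and $t_i\in T_i(z)$, and put $T=(T_i(z+\cdot)-t_i)/(C\varepsilon)$. We use coordinates in the basis $(h_j)$ and in its dual. Choose $u_j^\sigma\in T(\sigma h_j)$ for $\sigma=\pm1$, and let $a^\sigma_{jk}=\sigma\langle u_j^\sigma,h_k\rangle$. Then $0\le a^\sigma_{jj}\le1$, and monotonicity gives
$$\sigma\tau(a^\sigma_{jk}+a^\tau_{kj})\le a^\sigma_{jj}+a^\tau_{kk}\le2\qquad(\sigma,\tau=\pm1).$$
The four left-hand sides sum to zero, so each has modulus at most $6$. Define a skew map by $\langle Wh_j,h_k\rangle=\frac12(a^+_{jk}-a^+_{kj})$. Then $\|u_j^\sigma-\sigma Wh_j\|_\infty\le9$.

Let $\|h\|_1\le\frac12$ and $u\in T(h)-Wh$. Choose $j,\sigma$ with $\langle u,\sigma h_j\rangle=\|u\|_\infty$. As $T-W$ is monotone,
$$\tfrac12\|u\|_\infty\le\langle u,\sigma h_j-h\rangle\le\langle u_j^\sigma-\sigma Wh_j,\sigma h_j-h\rangle\le\tfrac{27}2 .$$
Taking $W_i=C\varepsilon W$ and multiplying the norm by $2\sqrt d$ gives (1). □

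**Theorem 2.1** *There are finitely many points $z_k\in RB$, with associated $\|\cdot\|_k$, $t_{k,i}$, $W_{k,i}$ as in Lemma 2.3, having the following properties.*

(i) *Let $z,z'\in RB$. Suppose that for each $i$ there are $t_i\in T_i(z)$ and $t_i'\in T_i(z')$ with $\langle t_i'-t_i,z'-z\rangle=0$. Then, for some $k$,*
$$\|\tfrac12(z+z')-z_k\|_k\le\tfrac12,\qquad\|z'-z\|_k\lesssim1 .$$

(ii) *Put $W_{k,\xi}=\sum_i\xi_iW_{k,i}$ and*
$$G_{k,\xi}=\{(h,W_{k,\xi}h+r)\mid\|h\|_k\le1,\ \|r\|^*_k\le\varepsilon\}.$$
*Then $\sum_k\sup_{\xi\in\Xi}N(G_{k,\xi})\lesssim\delta^{-d}$.*

We note that $\varepsilon|r|\lesssim\|r\|_k^*\lesssim|r|$. Together with (1), this gives
$$|W_{k,i}h|\lesssim\|h\|_k,\qquad G_{k,\xi}\subseteq CB,\qquad|q|\le\varepsilon\ \text{on }G_{k,\xi}.\tag{2}$$

*Proof* *Step 1: choice of the points.* Let $z,z'\in RB$ with $\|z'-z\|_z\le\frac12$. For $\|h\|_z\le\frac12$ and $t^\pm\in U_\xi(z'\pm h)$, estimate (1) gives $\langle t^+-t^-,h\rangle\lesssim\varepsilon$. By Lemma 2.2(a), $\|\cdot\|_{z'}\le C_1\|\cdot\|_z$ for some $C_1\ge1$. If $\|z'-z\|_z\le c_1:=1/(2C_1)$, we may interchange $z$ and $z'$, so the two norms are equivalent.

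Choose $z_1,z_2,\ldots\in RB$ successively with $\|z_k-z_j\|_j>c_1$ for $j<k$, for as long as possible. The process stops because $\|\cdot\|_j\lesssim|\cdot|/\varepsilon$. In (i), Lemma 2.2(a) bounds the norm of $z'-z$ at the midpoint, and the midpoint is within $c_1$ of some $z_k$ in $\|\cdot\|_k$. This proves (i).

*Step 2: a multiple of each cell lies in an enlargement.* Fix $\xi$ and drop it from the notation. Let $u_k$ be the centroid of $U^\varepsilon(z_k)$ and $p_k=(z_k,u_k)$. A convex body $X\subseteq\mathbb R^d$ contains its centroid plus $(X-X)/(d+1)$. Hence
$$u_k+r'\in U^\varepsilon(z_k)\quad\text{for }\|r'\|_k^*\le c\varepsilon.\tag{3}$$

Write an arbitrary $p\in\operatorname{graph}U$ as $p_k+(h,W_kh+r)$. By (3), $c\varepsilon\|h\|_k\le\varepsilon+\langle h,r\rangle$. By (1), for each $h'$ with $\|h'\|_k\le1$ the graph contains a point $p_k+(h',W_kh'+r')$ with $\|r'\|_k^*\lesssim\varepsilon$. Monotonicity gives $\langle r-r',h-h'\rangle\ge0$, and taking the supremum over $h'$ yields $\|r\|_k^*\le\langle h,r\rangle+C\varepsilon(1+\|h\|_k)$. Thus
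$$\varepsilon\|h\|_k+\|r\|_k^*\lesssim2\varepsilon+\langle h,r\rangle .$$
So for a small constant $c_2$, and all $\|h'\|_k\le2c_2$ and $\|r'\|_k^*\le2c_2\varepsilon$, we have $\langle h-h',r-r'\rangle\ge-3\varepsilon$. This says that
$$p_k+2c_2G_k\subseteq\operatorname{graph}U^{3\varepsilon},\tag{4}$$
where $U^{3\varepsilon}$ is the enlargement of the same operator with tolerance $3\varepsilon$.

Any two points $p=(z,t)$ and $p'=(z',t')$ of this last graph satisfy
$$q(p-p')\ge-12\varepsilon.\tag{5}$$
To see this, test both against one element of $U(\frac12(z+z'))$ and add.

*Step 3: bounded overlap.* Suppose $p\in p_j+c_2G_j$, $p'\in p_k+c_2G_k$ and $\Pi p=\Pi p'$. Then $p-p'=(a,-a)$, so $q(p-p')\le0$. Let $\|r\|_j^*\le c_2\varepsilon$ and $\|h\|_k\le c_2$.

By (4) we can apply (5) to the points $p\pm(0,r)$ and $p'\pm(h,W_kh)$. Adding the two inequalities gives $\langle h,r\rangle\le12\varepsilon$. Applying (5) to $p-(0,r)$ and $p'$ gives $\langle a,r\rangle\le12\varepsilon$. Consequently $\|\cdot\|_j\lesssim\|\cdot\|_k$ and $\|a\|_j\lesssim1$. By symmetry the two norms are equivalent, and $\|z_j-z_k\|_j\lesssim1$.

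The separation in Step 1 and a volume count now show that each point lies in at most $C$ of the sets $\Pi(p_k+c_2G_k)$. These sets lie in $CB$. Therefore
$$\sum_k\operatorname{vol}(\Pi G_{k,\xi})\lesssim1\quad\text{for each }\xi\in\Xi.\tag{6}$$

*Step 4: conclusion.* The support function of $\Pi G_{k,\xi}$ at a unit vector $a$ is
$$\|a-W_{k,\xi}a\|_k^*+\varepsilon\|a\|_k\ge\|a\|_k^{-1}+\varepsilon\|a\|_k\ge2\delta .$$
So $\Pi G_{k,\xi}\supseteq\delta B$, and Lemma 2.1(b) gives $N(G_{k,\xi})\lesssim\delta^{-d}\operatorname{vol}(\Pi G_{k,\xi})$.

Let $E_kB$ be the unit ball of $\|\cdot\|_k$. Then
$$\operatorname{vol}(\Pi G_{k,\xi})^2\approx\det\big((I+W_{k,\xi})E_kE_k^T(I+W_{k,\xi})^T+\varepsilon^2(E_kE_k^T)^{-1}\big).$$
The right side is a polynomial in $\xi$ of degree at most $2d$. By interpolation, its supremum over $\Xi$ is at most $C$ times its maximum over a fixed grid of $(2d+1)^m$ points of $\Xi$. Summing (6) over this grid proves (ii). □

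## 3 Exceptional tilts

Let $d=n+l$ with $l\in\{0,1\}$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subseteq\mathbb R^d$ and denote the orthogonal projection onto it by $P$.

**Definition 3.1** Let $T_1,\dots,T_m$ be monotone operators on $\mathbb R^d$. A tilt $\lambda\in\mathbb R^{n\times m}$ *has a tie* if there are $\xi\in(0,\infty)^m$, points $z\ne z'$ with $z'-z\in\mathbb R^n$, and $t_i\in T_i(z)$, $t'_i\in T_i(z')$ such that
$$\sum_i\xi_it_i=\sum_i\xi_it_i',\qquad\sum_i\xi_i(Pt_i+\lambda_i)=0,\qquad\langle t_i+\lambda_i,z'-z\rangle=0\ \text{ for all }i.\tag{7}$$

**Theorem 3.1** *For arbitrary monotone operators $T_1,\dots,T_m$ on $\mathbb R^{n+l}$, the set of tilts having a tie has $\sigma$-finite $\mathcal H^{mn-1+l/2}$-measure.*

*Proof* Let $\Theta_R$ be the set of tilts in $RB$ having a tie with $\xi\in\Xi$, with $z,z',t_i,t_i'\in RB$, and with $|z'-z|\ge1/R$. It suffices to prove
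$$\operatorname{vol}(\Theta_R+\varepsilon B)\lesssim\varepsilon^{1-l/2}\qquad(0<\varepsilon\le1).\tag{8}$$

Restrict each graph to $RB\times RB$, and extend it to a monotone set that is maximal in $\mathbb R^d\times RB$. By the Debrunner–Flor theorem [7], for each $z$ some pair $(z,t)$ with $t\in RB$ can be added to any monotone subset of $\mathbb R^d\times RB$. So the extended operators are defined everywhere, and Theorem 2.1 applies.

*Step 1: reduction to one cell.* Consider a tie of $\lambda\in\Theta_R$. By the first equation in (7) and monotonicity, $\langle t'_i-t_i,z'-z\rangle=0$ for each $i$. For any $p''$, the function $q(\cdot-p'')$ is therefore affine along the segment from $(z,t_i)$ to $(z',t_i')$. By maximality this segment lies in the graph of $T_i$, and the equations (7) persist along it.

Take $k$ from Theorem 2.1(i). Apply (1) at the midpoint $z_k+h$ and at $z_k+h+e$, where $e$ is a small fixed multiple of $z'-z$. Omitting $k$ from the cell data, we obtain $\xi\in\Xi$, $e\in\mathbb R^n$ and $h,r_i,\kappa\in\mathbb R^d$ such that
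$$\|h\|,\|e\|\le1,\qquad|e|\ge c,\qquad\|r_i\|^*,\|\kappa\|^*\le C\varepsilon,\tag{9}$$
$$Y\xi=0,\qquad Y^Te=0,\qquad W_\xi e=\kappa.\tag{10}$$
Here $Y$ is the matrix with columns $\lambda_i+P(t_{k,i}+W_ih+r_i)$.

Let $\Lambda_k$ be the set of $\lambda\in(R+1)B$ for which (9) and (10) are solvable. A change of $\lambda$ by at most $\varepsilon$ can be absorbed in the $r_i$. So for a suitable $C$, the sets $\Lambda_k$ cover $\Theta_R+\varepsilon B$. We shall show that
$$\operatorname{vol}\Lambda_k\lesssim\varepsilon\delta^n\sup_{\xi\in\Xi}N(G_{k,\xi}).\tag{11}$$
By Theorem 2.1(ii), this implies (8).

*Step 2: linearization.* We use a standard fact. In a semialgebraic family of subsets of a fixed ball of $\mathbb R^a\times\mathbb R^b$, every member contains a set $\Sigma$ that projects bijectively onto the projection of that member to $\mathbb R^a$. Moreover, $\Sigma$ is a finite union of $C^1$ manifolds of dimension at most $a$, and $\mathcal H^a(\Sigma)$ is bounded uniformly over the family. This follows from definable choice and cell decomposition [15, Chs. 3, 6, 7] and the Cauchy–Crofton formula [17, Ch. 5].

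Apply this to the solution set of (9) and (10) in the bounded coordinates
$$(\lambda;\ \xi,\ E^{-1}h,\ E^{-1}e,\ E^Tr_i/\varepsilon,\ E^T\kappa/\varepsilon),$$
with $\varepsilon,E,t_{k,i},W_i$ as the parameters of the family. Fix a point of an $mn$-dimensional piece of $\Sigma$, and put $G=G_{k,\xi}$. Let $X$ be the set of components $\dot\lambda$ of tangent vectors of length at most $1$ at this point. By the area formula, (11) follows once we prove
$$\operatorname{vol}X\lesssim\varepsilon\delta^nN(G).\tag{12}$$

Let $V$ be the $d\times m$ matrix with columns $W_ie$. By (2), both $V$ and $Y$ are bounded. Put $v=W_\xi\dot h+\sum_i\xi_i\dot r_i$, so that $(\dot h,v)\in CG$. Differentiating (10) and using that the $W_i$ are skew, we get
$$\dot\lambda\xi=-Y\dot\xi-Pv,\qquad\dot\lambda^Te=-Y^T\dot e+V^T\dot h+O(\varepsilon),\qquad(\dot e,-V\dot\xi)\in G.\tag{13}$$
The first equation, together with (10), also gives
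$$\langle\dot\lambda\xi,e\rangle=-\langle v,e\rangle=\langle\dot h,\kappa\rangle+O(\varepsilon)=O(\varepsilon).\tag{14}$$

*Step 3: a covering estimate.* Define
$$Q_1=\{(\eta,a)\in\mathbb R^m\times\mathbb R^d\mid|\eta|\le1,\ (a,-V\eta)\in G\},\qquad Q_2=\{(u,V^Ta)\mid(a,u)\in G\}.$$
We claim that
$$N(Q_1)N(Q_2)\lesssim\delta^{-m}N(G).\tag{15}$$
Let $F=\{(a,u)\in G\mid|(u,V^Ta)|\le\delta\}$. Lemma 2.1(a) gives $N(Q_2)N(F)\lesssim N(G)$.

Now map $Q_1$ by $(\eta,a)\mapsto(\eta,V^Ta)$. The image is bounded in $\mathbb R^m\times\mathbb R^m$, and on it
$$|\langle\eta,V^Ta\rangle|=|q(a,-V\eta)|\le\varepsilon .$$
By Lemma 2.1(b), its covering number is $\lesssim\delta^{-m}$. A point of $Q_1$ mapped into $\delta B$ satisfies $|\eta|\le\delta$ and $(a,-V\eta)\in CF$. Hence $N(Q_1)\lesssim\delta^{-m}N(F)$ by Lemma 2.1(a), and (15) follows.

Next let $L(\eta,a)=(Y\eta,Y^TPa)$. By (9) and (10), the orthogonal vectors $(\xi,0)$ and $(0,e)$ lie in $CQ_1\cap\ker L$ and have length $\gtrsim1$. Thus $Q_1\cap\ker L$ contains a two-dimensional disc of radius $\gtrsim1$, and Lemma 2.1(a) gives $N(LQ_1)\lesssim\delta^2N(Q_1)$. With (13) and (15) we conclude that
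$$N\big(\{(\dot\lambda\xi,\dot\lambda^Te)\mid\dot\lambda\in X\}\big)\lesssim N(LQ_1)N(Q_2)\lesssim\delta^{2-m}N(G).\tag{16}$$

*Step 4: the volume of $X$.* Write $\dot\lambda$ in orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$ that begin with $e/|e|$ and $\xi/|\xi|$. Its corner entry is $O(\varepsilon)$ by (14). By (16), the other $n+m-2$ entries of the first row and column range over a set of measure
$$\lesssim\delta^{n+m-2}\,\delta^{2-m}N(G)=\delta^nN(G).$$
The remaining entries are bounded. This proves (12). □

*Remark 3.1* Let $m=n-1$, and let every $T_i$ be the normal cone operator of one convex body. A tie is then a boundary segment orthogonal to all $\lambda_i$. The case $l=0$ corresponds to the theorem of [8], and $l=1$ to that of [11]. For $m=1$ and $l=0$ we recover the known bound on the set where a monotone operator is multivalued [18].

## 4 Continuity of solution maps

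Let $\Delta$ be the unit simplex of $\mathbb R^m$. Let $Z(\lambda,c,\mu)$ be the set of $(\xi,x)\in\Delta\times A$ such that
$$x\in K(g(x,\mu)+c),\qquad\langle\xi,f^\lambda(x,y,\mu)\rangle\ge0\quad\text{for all }y\in K(g(x,\mu)+c).$$
By convex separation, $S$ is the projection of $Z$. Since $D$ is compact and convex, $K$ is continuous on $(\alpha,\beta)$. Hence $Z$ has nonempty values, by Kakutani's theorem, and a closed graph. So $Z$ and $S$ are usc everywhere, as in [1, Theorem 2.2].

**Theorem 4.1** *Assume that each $f_i(\cdot,\cdot,\mu_0)$ is monotone. There is a set $\Theta\subseteq\mathbb R^{n\times m}$ of $\sigma$-finite $\mathcal H^{mn-1/2}$-measure, depending only on $D$ and $f(\cdot,\cdot,\mu_0)$, with the following property. For every $\lambda\notin\Theta$, the maps $Z$ and $S$ are continuous at $(\lambda,c,\mu_0)$ for all but countably many $c\in J$.*

Monotonicity is required only at $\mu_0$, which we now omit from the notation. For $z=(x,s)\in D$ let
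$$T_i(z)=\{t\in\mathbb R^{n+1}\mid f_i(x,y)\ge\langle t,(y,s')-z\rangle\ \text{ for all }(y,s')\in D\}.$$
These operators are monotone. Let $\Theta$ be the set of $\lambda$ such that $(\lambda_i)_{i\in I}$ has a tie for $(T_i)_{i\in I}$, for some nonempty $I\subseteq\{1,\dots,m\}$. By Theorem 3.1 with $l=1$, it has $\sigma$-finite $\mathcal H^{mn-1/2}$-measure.

We say that $(\xi,\pi)\in\mathbb R^m_+\times\mathbb R$ *supports* $(x,s)\in D$ if
$$\langle\xi,f^\lambda(x,y)\rangle+\pi(s'-s)\ge0\quad\text{for all }(y,s')\in D.\tag{17}$$
Suppose that $\xi\in\Delta$, that $\alpha<s<\beta$, and that (17) holds for $s'=s$. Then it holds in full for some $\pi$. Indeed, the convex function $s'\mapsto\min_{y\in K(s')}\langle\xi,f^\lambda(x,y)\rangle$ vanishes at $s$ and has a subgradient there. Taking $s'=\alpha,\beta$ shows that $\pi$ stays bounded while $s$ stays away from $\alpha$ and $\beta$.

The next lemma makes any given solution the only solution of a problem with state-dependent weights. We write $(\cdot)_+$ for the componentwise positive part.

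**Lemma 4.1** *Let $\lambda\notin\Theta$, and let $(\bar\xi,\bar\pi)\in\Delta\times\mathbb R$ support $\bar z=(\bar x,\bar s)$. Then $\bar z$ is the only point $z=(x,s)\in D$ that is supported by*
$$\big((\bar\xi+f^\lambda(\bar x,x))_+,\ \bar\pi+s-\bar s\big).$$

*Proof* Let $z$ be such a point, and put $w=f^\lambda(\bar x,x)$ and $\xi=(\bar\xi+w)_+$. Monotonicity gives $f^\lambda(x,\bar x)\le-w$. Testing the support inequality of each point at the other, we get
$$\langle\xi,w\rangle+(\bar\pi+s-\bar s)(s-\bar s)\le0\le\langle\bar\xi,w\rangle+\bar\pi(s-\bar s).$$
Since $\langle\xi-\bar\xi,w\rangle\ge|\xi-\bar\xi|^2$, it follows that $\xi=\bar\xi$ and $s=\bar s$. In particular $w_i=0$ for $i\in I:=\{i\mid\bar\xi_i>0\}$.

Thus $(\bar\xi,\bar\pi)$ supports both points. The subdifferential sum rule holds for proper convex functions with a common domain [14, Theorem 23.8]. It gives $t_i\in T_i(\bar z)$ and $t_i'\in T_i(z)$, $i\in I$, with
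$$\sum_{i\in I}\bar\xi_i(t_i+\lambda_i)=(0,-\bar\pi)=\sum_{i\in I}\bar\xi_i(t'_i+\lambda_i).$$
The numbers $\langle t_i+\lambda_i,z-\bar z\rangle$ are at most $w_i=0$, and their weighted sum is zero. So they all vanish. If $z\ne\bar z$ this is a tie, contrary to $\lambda\notin\Theta$. □

*Proof of Theorem 4.1* Fix $\lambda\notin\Theta$. Let $\mathcal W$ be the set of $(\xi,x,s)\in\Delta\times D$ such that $\alpha<s<\beta$ and $(\xi,\pi)$ supports $(x,s)$ for some $\pi$. Put $\psi(\xi,x,s)=s-g(x)$.

A real function on a second countable space has only countably many local extreme values, because each is its supremum or infimum over a basic open set. Let $c\in J$ not be a local extreme value of $\psi$ on $\mathcal W$. Take $(\bar\xi,\bar x)\in Z(\lambda,c,\mu_0)$, a small $\rho>0$, and a sequence $(\lambda^k,c^k,\mu^k)\to(\lambda,c,\mu_0)$. Put $\bar s=g(\bar x)+c$.

*Step 1: a path of auxiliary problems.* By the choice of $c$, there are two sequences $(\xi_j^\nu,x_j^\nu,s_j^\nu)\to(\bar\xi,\bar x,\bar s)$ in $\mathcal W$, $\nu=0,1$, with $\psi<c$ along the first and $\psi>c$ along the second. Their multipliers $\pi_j^\nu$ are bounded, so we may assume that $\pi_j^\nu\to\pi^\nu$. Both pairs $(\bar\xi,\pi^\nu)$ support $(\bar x,\bar s)$, and hence so do their convex combinations.

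For $z=(x,s)\in D$ and $\tau\in[0,1]$ put $\theta_0=1-\tau$, $\theta_1=\tau$, and
$$\xi_j(z,\tau)=\Big(\sum_\nu\theta_\nu\big(\xi_j^\nu+f^\lambda(x_j^\nu,x)\big)\Big)_+,\qquad\pi_j(z,\tau)=\sum_\nu\theta_\nu(\pi_j^\nu+s-s_j^\nu).$$
Let $\mathcal P_j$ be the set of $(z,\tau)$ such that this pair supports $z$. By Lemma 4.1,
$$(z,\nu)\in\mathcal P_j\ \Longrightarrow\ z=(x_j^\nu,s_j^\nu)\qquad(\nu=0,1).\tag{18}$$

If points $(z_j,\tau_j)\in\mathcal P_j$ converge along a subsequence to $(z,\tau)$, then $z$ satisfies the condition of Lemma 4.1 at $(\bar x,\bar s)$, with $\bar\pi=(1-\tau)\pi^0+\tau\pi^1$. So $z=(\bar x,\bar s)$. By compactness we can therefore fix $j$ such that
$$|x-\bar x|+|\xi_j(z,\tau)-\bar\xi|<\rho\quad\text{for all }(z,\tau)\in\mathcal P_j.\tag{19}$$

*Step 2: a solution of the perturbed problem.* Let $\xi^k(z,\tau)=\xi_j(z,\tau)+(\frac1k,\dots,\frac1k)$ and $\psi^k(z)=s-g(x,\mu^k)-c^k$. To $(z,\tau)\in D\times[0,1]$ assign the set of pairs $(z',\tau')$ in which $z'=(y,s')$ minimizes
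$$\langle\xi^k(z,\tau),f^{\lambda^k}(x,y,\mu^k)\rangle+\pi_j(z,\tau)(s'-s)$$
over $D$, and $\tau'$ is the projection of $\tau-\psi^k(z)$ onto $[0,1]$. Kakutani's theorem gives a fixed point $(z^k,\tau^k)$, with $z^k=(x^k,s^k)$. Every cluster point of this sequence belongs to $\mathcal P_j$.

If $\psi^k(z^k)>0$, then $\tau^k=0$. If this happened infinitely often, (18) would give $s_j^0-g(x_j^0)\ge c$, which is false. Likewise $\psi^k(z^k)<0$ forces $\tau^k=1$ and happens only finitely often.

Hence $s^k=g(x^k,\mu^k)+c^k$ for large $k$. Restricting the minimization to $s'=s^k$ shows that $x^k$, with the weight $\xi^k(z^k,\tau^k)$ normalized to $\Delta$, gives a point of $Z(\lambda^k,c^k,\mu^k)$. By (19), this point is eventually within $O(\rho)$ of $(\bar\xi,\bar x)$. As $\rho$ is arbitrary, $Z$ is lsc at $(\lambda,c,\mu_0)$, and so is $S$. □

*Remark 4.1* (i) The weights constructed above are strictly positive. So at these points of continuity, the sets of efficient solutions, defined with $-\mathbb R^m_+\setminus\{0\}$ in place of $-\operatorname{int}\mathbb R^m_+$, also converge to $S(\lambda,c,\mu_0)$ in the Hausdorff distance.

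(ii) If $K(s)$ does not depend on $s$, the vectors $Pt_i$ and $Pt_i'$ in Lemma 4.1 form a tie with $l=0$. Then $\Theta$ can be taken of $\sigma$-finite $\mathcal H^{mn-1}$-measure.

In the next two examples, $\gamma:[0,1]\to(0,1)^2$ is a continuous injective curve whose image has positive area (an Osgood arc). Its image is nowhere dense. The first example shows that Theorem 4.1 does not extend to two feedback variables.

*Example 4.1* Let $K(s)=\{s\}$ for $s\in[-3,3]^2$, let $f=0$, and let $c\in(-2,2)^2$. Let $g$ be continuous with values in $[-1,1]^2$, with $g(x)=x-\gamma(x_1)$ on $[0,1]^2$. There is a solution in $(0,1)^2$ exactly when $c\in\gamma((0,1))$. So for every tilt, $S$ fails to be lsc on a set of $c$ of positive measure.

Monotonicity cannot be weakened to pseudomonotonicity of the criteria.

*Example 4.2* Let $n=3$, $m=2$, $K(s)=[0,1]^3$ and $f_i(x,y)=\gamma_i(x_1)(y_i-x_i)$. Each $f_i$ is pseudomonotone. Let $\lambda_1=a$ and $\lambda_2=b$ with $a_3>0>b_3$, and put $\theta=-a_3/b_3$. An interior point $x$ is a solution exactly when
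$$\gamma(x_1)=(-a_1-\theta b_1,\ -b_2-a_2/\theta).$$
The right side is a submersion onto $\mathbb R^2$. Hence these tilts have an interior solution only on a nowhere dense set, which has positive measure. At each tilt in this set, $S$ fails to be lsc for every $c$.

Exceptional levels can occur even without feedback.

*Example 4.3* Let $m=1$, $f(x,y)=x_2y_1-x_1y_2$, $g=0$ and $K(s)=[-1,1]\times\{s\}$ for $|s|\le1$. For the tilt $(a,b)$ we have $f^\lambda(x,y)=(c+a)(y_1-x_1)$ on $K(c)$. Whenever $|a|<1$, the solution jumps at $c=-a$.

Paramonotonicity removes these jumps.

**Theorem 4.2** *Assume that each $f_i(\cdot,\cdot,\mu_0)$ is paramonotone and that $g(\cdot,\mu_0)=0$. Let $\Theta$ be as in Theorem 4.1. For every $\lambda\notin\Theta$, the maps $Z$ and $S$ are continuous at $(\lambda,c,\mu_0)$ for every $c\in J$.*

*Proof* Let $(\bar\xi,\bar x)\in Z(\lambda,c,\mu_0)$, and let $(\bar\xi,\bar\pi)$ support $(\bar x,c)$. Put $\xi(x)=(\bar\xi+f^\lambda(\bar x,x))_+$. We claim that $\bar x$ is the only $x\in K(c)$ such that
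$$\langle\xi(x),f^\lambda(x,y)\rangle\ge0\quad\text{for all }y\in K(c).\tag{20}$$

For such an $x$, the first computation in Lemma 4.1 gives $\xi(x)=\bar\xi$, and $f_i^\lambda(\bar x,x)=0$ whenever $\bar\xi_i>0$. For these $i$, monotonicity and (20) at $y=\bar x$ give $f_i^\lambda(x,\bar x)=0$. Paramonotonicity then yields $f_i^\lambda(x,\cdot)=f_i^\lambda(\bar x,\cdot)$. So $(\bar\xi,\bar\pi)$ supports $(x,c)$, and $x=\bar x$ by Lemma 4.1.

Now let $(\lambda^k,c^k,\mu^k)\to(\lambda,c,\mu_0)$. Kakutani's theorem gives a solution $x^k$ of the perturbed problem, scalarized with the weight $\xi(x^k)+(\frac1k,\dots,\frac1k)$. By continuity of $K$, every cluster point satisfies (20). Hence $x^k\to\bar x$, and the weights tend to $\bar\xi$. □

The last example shows that the dimension $mn-\frac12$ in Theorem 4.2 is optimal for $n\ge2$, and that the theorem fails for three constraint parameters. It adapts Whitney's construction of large sets of critical values [16]. The link between such values and boundary segments appears in [13].

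*Example 4.4* Let $E\subseteq[0,1]^l$ be compact, and let $\chi:E\to[0,1]$ satisfy $|\chi(\sigma)-\chi(\sigma')|\le L|\sigma-\sigma'|^2$. The function
$$F(x_1,s)=\max_{\sigma\in E}\{L(2\langle\sigma,s\rangle-|\sigma|^2)+x_1\chi(\sigma)\}$$
is convex, and $F(x_1,\sigma)=L|\sigma|^2+x_1\chi(\sigma)$ for $\sigma\in E$ and $0\le x_1\le1$. For $s\in[-2,2]^l$ and a large constant $L'$ put
$$K(s)=\{(x_1,x_2,0,\dots,0)\mid0\le x_1\le1,\ F(x_1,s)\le x_2\le L'\},$$
and let $f=0$ and $g=0$.

Let $(a_i,b_i)$ be the first two coordinates of $\lambda_i$. Suppose that all $b_i>0$, that $a_i<-b_i$ for $i\ge2$, and that $a_1=-b_1\chi(\sigma)$ for some $\sigma\in E$. The whole lower edge of $K(\sigma)$ then consists of solutions. After any decrease of $a_1$, only its right endpoint is a solution. So $S$ is not lsc at $(\lambda,\sigma)$.

For $l=1$ take $\sigma=\sum_j\omega_j2^{-j}j^{-1}$ and $\chi(\sigma)=\sum_j\omega_j4^{-j}j^{-4}$, with $\omega_j\in\{0,1\}$. If two digit sequences first differ at $j$, then $|\sigma-\sigma'|\ge2^{-j-1}j^{-2}$, so $L=6$ works. The set $\chi(E)$ has Hausdorff dimension $\frac12$. Hence the tilts above form a set of dimension $mn-\frac12$.

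For $l=3$ take $\sigma=\sum_j\omega_j8^{-j/2}$ with $\omega_j\in\{0,1\}^3$, and let $\chi(\sigma)$ be the number whose octal digits are the $\omega_j$. Then $\chi(E)=[0,1]$, and the tilts above form a set with nonempty interior.

We do not know whether Theorem 4.2 holds, with a Lebesgue null exceptional set, for two constraint parameters.

## 5 Particular cases

### 5.1 Variable ordering cones

In [1] the ordering may depend on the state. Let $\zeta:\Delta\times A\times M\to\mathbb R$ be continuous, and convex in its first variable. Assume that the sets
$$\Delta(x,\mu,b)=\{\xi\in\Delta\mid\zeta(\xi,x,\mu)\le b\}$$
are nonempty for all $b$ in an open interval $J'$. Their dual cones $C(x,\mu,b)$ contain $\mathbb R^m_+$ and need not be polyhedral. Let $S_C(\lambda,c,b,\mu)$ be the solution set of (QEP) with $C(\bar x,\mu,b)$ in place of $\mathbb R^m_+$.

**Corollary 5.1** *Let $(\lambda,c,\mu_0)$ be a point of continuity given by Theorem 4.1 or 4.2. Then $S_C$ is continuous at $(\lambda,c,b,\mu_0)$ for all but countably many $b\in J'$.*

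*Proof* By separation, $x\in S_C(\lambda,c,b,\mu)$ exactly when some $(\xi,x)\in Z(\lambda,c,\mu)$ has $\zeta(\xi,x,\mu)\le b$. So $S_C$ has a closed graph and is usc. Exclude the countably many local minimum values of $\zeta(\cdot,\cdot,\mu_0)$ on $Z(\lambda,c,\mu_0)$. For any other $b$, each pair in this set with $\zeta\le b$ is a limit of pairs in it with $\zeta<b$. Since $Z$ is lsc, the latter persist under perturbation, together with the strict inequality. □

### 5.2 Traffic network problems

We use the path model of [1, Sect. 5.2], with $n$ paths and $m$ criteria. Let $A_0$ be the box of flows that respect the capacities, and let $\phi$ be the incidence matrix of origin–destination pairs and paths. Let $T_i:A_0\times M\to\mathbb R^n$ be the continuous path cost vector of criterion $i$, and let $\lambda_i$ be a vector of path charges in that criterion.

Suppose that the demand vector at the flow $H$ is $d^0+(g(H,\mu)+c)d^1$, where $g$ is a continuous congestion index. Put
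$$K(s)=\{F\in A_0\mid\phi F=d^0+sd^1\}.$$
Assume that $K(s)\ne\emptyset$ on $[\alpha,\beta]$, and that $g+c$ takes values in $(\alpha,\beta)$ for $c\in J$.

(TNP) Find $H\in K(g(H,\mu)+c)$ such that, for all $F\in K(g(H,\mu)+c)$,
$$\big(\langle T_i(H,\mu)+\lambda_i,F-H\rangle\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+ .$$

**Corollary 5.2** *Assume that each $T_i(\cdot,\mu_0)$ is monotone. For all charges $\lambda$ outside a set of $\sigma$-finite $\mathcal H^{mn-1/2}$-measure, which does not depend on $g$, the following hold.*

(i) *The solution map of* (TNP) *is continuous at $(\lambda,c,\mu_0)$ for all but countably many $c\in J$.*

(ii) *Suppose that $g(\cdot,\mu_0)=0$, and that at $\mu_0$ each path cost is the sum of its link costs, each a continuous nondecreasing function of its own link flow. Then the solution map is continuous at $(\lambda,c,\mu_0)$ for every $c\in J$.*

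*Proof* Apply Theorems 4.1 and 4.2 to $f_i(H,F,\mu)=\langle T_i(H,\mu),F-H\rangle$. In (ii), the pairing $\langle T_i(H)-T_i(F),H-F\rangle$ is a sum of nonnegative terms, one for each link. If it vanishes, all link costs agree at $H$ and $F$, so $T_i(H)=T_i(F)$. Thus $f_i$ is paramonotone. □

In contrast with Corollaries 5.6 and 5.7 of [1], no condition is placed on the set of equilibrium flows, which may be a continuum.

## References

1. Anh, L.Q., Khanh, P.Q.: Continuity of solution maps of parametric quasiequilibrium problems. J. Glob. Optim. **46**, 247–259 (2010)
2. Bednarczuk, E.M.: Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria. ESAIM Proc. **17**, 9–18 (2007)
3. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180 (1997)
4. Chen, C.R., Li, S.J., Teo, K.L.: Solution semicontinuity of parametric generalized vector equilibrium problems. J. Glob. Optim. **45**, 309–318 (2009)
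5. Cheng, Y.H., Zhu, D.L.: Global stability results for the weak vector variational inequality. J. Glob. Optim. **32**, 543–550 (2005)
6. Daniilidis, A., Pang, C.H.J.: Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. Lond. Math. Soc. **83**, 637–658 (2011)
7. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
8. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
9. Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102 (1951)
10. Iusem, A.N.: On some properties of paramonotone operators. J. Convex Anal. **5**, 269–278 (1998)
11. Larman, D.G., Rogers, C.A.: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. Proc. Lond. Math. Soc. **23**, 683–698 (1971)
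12. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
13. Pavlica, D., Zajíček, L.: On the directions of segments and r-dimensional balls on a convex surface. J. Convex Anal. **14**, 149–167 (2007)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
16. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
17. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)
18. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. **19**, 179–189 (1978)
19. Zalgaller, V.A.: On k-dimensional directions singular for a convex body F in $\mathbb R^n$ (in Russian). Zap. Nauchn. Sem. LOMI **27**, 67–72 (1972)
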